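# Confidence Sets for a Gaussian Signal Without a Variance Estimator

Claude

*Autonomous unpublished manuscript*

A Gaussian vector has $n$ unrestricted means and a common unknown variance $\sigma^2$, which therefore cannot be estimated. This paper studies the first-order size, as $n\to\infty$, of confidence sets that keep their coverage over the entire parameter space. One bootstrap sample converts any estimator into such a confidence ball, whose squared diameter is a slightly inflated, randomized version of the generalized cross-validation score. If the estimator has loss at most $r<\sigma^2$, the squared radius is asymptotically at most $\sigma^4/[4(\sigma^2-r)]$. For coverage tending to one, this is the exact minimax value over every sequence of signal classes whose minimax loss $r$ is at most $\sigma^2/2$. In Beran's variable-selection model, where the signal energy has a limiting profile, a second confidence set has exact coverage and the smallest geometric loss that can be guaranteed for each profile. If the profile has essential infimum zero and the best linear shrinkage has risk at least $\sigma^2/2$, this geometric loss is the same as when $\sigma^2$ is known.

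*Key words and phrases.* Generalized cross-validation, geometric loss, honest confidence ball, unknown variance.

## 1. Introduction

A confidence set centered at a regularized estimator usually takes its radius from an estimate of loss, and the estimate of loss requires an estimate of the error variance. With one unknown mean for each observation, the variance can be estimated only by restricting the means. Coverage then rests on the kind of assumption that the confidence set was meant to avoid. This paper determines what can be done without that assumption.

We observe $X\sim N(\xi,\sigma^2I_n)$, with $\xi\in R^n$ and $\sigma>0$ both unknown. Write
$$\langle x,y\rangle=n^{-1}\sum_{i=1}^n x_iy_i,\qquad \|x\|^2=\langle x,x\rangle. \tag{1.1}$$
All distances and radii refer to this norm. The loss of an estimator $\delta$ is $L(\delta)=\|\delta(X)-\xi\|^2$. The *geometric loss* of a confidence set $C$ is $\sup_{t\in C}\|t-\xi\|$. We call $C$ *honest at level $\alpha$* if
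$$P_{\xi,\sigma}(\xi\in C)\ge\alpha\quad\text{for every }\xi\in R^n\text{ and every }\sigma>0. \tag{1.2}$$
Procedures are Borel measurable and may be randomized. Their dependence on $n$ is usually suppressed. For comparison, the classical ball centered at $X$ needs the value of $\sigma$, and has limiting radius $\sigma$ and geometric loss $2\sigma$.

Beran (1996) centered confidence balls at variable-selection estimators $\hat\xi(A)$, which keep the components of $X$ indexed by $A\subset\{1,\dots,n\}$ and set the rest to zero. To first order, his squared radius is the risk estimator
$$\|X-\hat\xi(A)\|^2+\hat\sigma^2\,(2|A|/n-1). \tag{1.3}$$
He obtained $\hat\sigma^2$ by assuming that $\xi$ varies slowly or lies in a known subspace. The coefficient of $\hat\sigma^2$, which reappears in his limit distributions, vanishes when exactly half of the variables are kept. Such a selection needs no variance estimator. How far does this observation extend? In particular, how small can a set satisfying (1.2) be?

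The adaptive confidence balls of Li (1989), Beran and Dümbgen (1998), and Cai and Low (2006) use a known or consistently estimated variance. Bounded intervals from a single normal observation with unknown variance go back to Abbott and Rosenblatt (1963); see Portnoy (2019). The closest earlier work is Baraud (2004, Section 3), who assumed that $\sigma^2$ lies in a known interval $[(1-\theta)\tau^2,\tau^2]$. He showed that the squared radius must be at least of order $\theta\tau^2$, and matched his bounds over linear subspaces up to constant factors. Radii therefore cannot tend to zero in our problem. However, in Beran's asymptotics they generally do not tend to zero even for known $\sigma$, so the whole comparison lies in the constants. To our knowledge these constants have not been determined before.

Section 2 converts an arbitrary estimator into an honest ball and proves a converse. Together these results give the exact minimax radius over arbitrary signal classes whose minimax loss is at most $\sigma^2/2$. They also give the sharp constant in Baraud's problem when $\theta$ is fixed, $\sigma=\tau$, and coverage tends to one. Section 3 treats two signal models, one of them Beran's, for all values of the loss. It identifies signals for which ignorance of $\sigma$ has no first-order cost. Proofs are in Section 4.

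## 2. Bootstrap Confidence Balls

Substituting an upper bound for $\sigma^2$ in (1.3) is unsafe: when $|A|<n/2$, overestimating the variance makes the ball too small. The following construction instead moves the center until the variance no longer matters. For $J\ge0$ and an interval $I\subset[0,\infty)$, define
$$\psi(J,I)=\sup_{s\in I}\,(s-Js^2). \tag{2.1}$$

*One-sample bootstrap.* Let $\delta$ be any estimator, and fix positive constants $\epsilon$ and $\eta$. Draw $W\sim N(0,I_n)$ independently of $X$ and put
$$Y=X+\epsilon W,\qquad g=Y-\delta(Y),\qquad u=g/\|g\|. \tag{2.2}$$
If $g=0$, let $u$ be a fixed unit vector. With $[\,\cdot\,]_+$ denoting the positive part, set
$$\hat k=\langle u,W\rangle/\epsilon,\qquad k=[\hat k-\eta/\epsilon]_+/(1+\eta). \tag{2.3}$$

Any information about $\sigma^2$ enters through an interval $\hat I=[S_0,S_1]$, which may depend on $(X,W)$. The default is $\hat I=[0,\infty)$. Let $I^*$ be the interval with endpoints $[1-\eta]_+S_0$ and $(1+\eta)(S_1+\epsilon^2)$, and let $s^*$ maximize $s-k^2s^2$ over $I^*$. The *bootstrap ball* $B(\delta,\hat I)$ has center and squared radius
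$$\hat c=Y-ks^*u,\qquad \hat d^{\,2}=[\psi(k^2,I^*)]_+ . \tag{2.4}$$
If $k=0$ and $S_1=\infty$, the ball is $R^n$.

For the default interval, a diameter of this ball is the segment from $Y$ to $Y-u/k$. Apart from the correction in (2.3), its squared length is
$$\hat k^{-2}=\|Y-\delta(Y)\|^2/\hat\kappa^2,\qquad \hat\kappa=\langle g,W\rangle/\epsilon. \tag{2.5}$$
For a linear smoother $\delta(y)=Hy$, the conditional mean of $\hat\kappa$ given $X$ is $1-n^{-1}\operatorname{tr}H$. Thus (2.5) is the generalized cross-validation (GCV) score of Craven and Wahba (1979), randomized in the manner of Girard (1989).

The ingredients have earlier uses. Perturbing the data to estimate risk is due to Breiman (1992), and the independence behind Lemma 1 below also underlies the coupled bootstrap of Oliveira, Lei and Tibshirani (2021). The far end of the diameter corresponds to Li's (1985) nil-trace estimator. The quantity $s-s^2/\mathrm{GCV}$ is the leading term in the squared radius of Li (1989) when the variance is known to be $s$.

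Let $Z$ be standard normal and put
$$\gamma_n=P(|Z|>n^{1/2}\eta)+P(|\chi_n^2/n-1|>\eta),\qquad J(r)=(\sigma^2-r)/\sigma^4. \tag{2.6}$$
The asymptotic statements use the following condition, under which $\gamma_n\to0$.

**B.** As $n$ increases, $n^{1/4}\epsilon\to0$, $\eta/\epsilon\to0$ and $n^{1/2}\eta\to\infty$.

One possible choice is $\epsilon=n^{-1/3}$ and $\eta=n^{-1/2}\log n$.

**Theorem 2.1** *For every $n,\xi,\sigma,\delta$ and $\hat I$,*
$$P_{\xi,\sigma}[\xi\in B(\delta,\hat I)]\ge P_{\xi,\sigma}(\sigma^2\in\hat I)-\gamma_n. \tag{2.7}$$
*Suppose that Condition B holds. Fix $\sigma$, a closed interval $\hat I=I$ containing $\sigma^2$, and numbers $0\le r<\sigma^2$ and $d_0>\psi^{1/2}(J(r),I)$. Then, uniformly in $\xi$ and $\delta$,*
$$P_{\xi,\sigma}(\hat d\le d_0)\ge P_{\xi,\sigma}[L(\delta)\le r]-o(1). \tag{2.8}$$

The default ball is therefore honest at level $1-\gamma_n$ for each $n$. It turns loss $r$ into squared radius at most
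$$\psi(J(r),[0,\infty))=\frac{\sigma^4}{4(\sigma^2-r)}. \tag{2.9}$$
This is smaller than the classical $\sigma^2$ whenever $r<3\sigma^2/4$. No regularity is asked of $\delta$. It may select among all subsets, or use a wrong value of the variance. The quantity $\sigma^4/(\sigma^2-r)$ also occurs, as an optimal step size, in the work of Tachella, Davies and Jacques (2024) on point estimation with unknown noise level.

To state the converse, fix $\sigma$, a closed interval $I$ containing $\sigma^2$, and arbitrary nonempty sets $\Theta_n\subset R^n$. The *minimax loss* $r_*$ is the infimum of those $r$ for which some estimators, allowed to depend on $\sigma$, satisfy
$$\inf_{\xi\in\Theta_n}P_{\xi,\sigma}[L(\delta)\le r]\to1.$$
Clearly $r_*\le\sigma^2$. Next, consider balls whose coverage tends to one uniformly over all means in $R^n$ and all positive variances in $I$. The *minimax radius* $d_*$ is the infimum of those $d_0$ for which the radii $d$ of some such balls satisfy $\inf_{\xi\in\Theta_n}P_{\xi,\sigma}(d\le d_0)\to1$.

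**Theorem 2.2** *Fix $0<s\le\sigma^2$. Suppose that a ball with center $c(X)$ and radius $d(X)$ has coverage at least $\alpha$ for every mean when the variance is $s$. Let $\delta_s(X)=X-(\sigma^2/s)(X-c(X))$. If $r\ge0$ and $d_0^2<s-J(r)s^2$, then*
$$P_{\xi,\sigma}[d\le d_0,\ L(\delta_s)\ge r]\le1-\alpha+o(1), \tag{2.10}$$
*uniformly in $\xi$, $\alpha$ and the ball. Consequently,*
$$\psi(J(r_*),I\cap[0,\sigma^2])\le d_*^2\le\psi(J(r_*),I). \tag{2.11}$$
*The two bounds agree if $r_*\le\sigma^2/2$ or if $\sigma^2=\max I$. In particular, for $I=[0,\infty)$ and $r_*\le\sigma^2/2$,*
$$d_*^2=\frac{\sigma^4}{4(\sigma^2-r_*)}. \tag{2.12}$$

**Remarks.** Take $r=0$ and $s=\sigma^2/2$ in (2.10). At every $\xi$, an honest ball then has radius at least $\sigma/2-o(1)$ with probability at least $\alpha-o(1)$. By Theorem 2.1, the radius $\sigma/2$ is attained wherever $\delta$ is consistent.

In Baraud's setting, let $I=[(1-\theta)\sigma^2,\sigma^2]$ and let $\Theta_n$ be a subspace of dimension $\rho n+o(n)$. Then $r_*=\rho\sigma^2$, and (2.11) gives
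$$d_*^2=\sigma^2\max_{1-\theta\le x\le1}\,[x-(1-\rho)x^2]. \tag{2.13}$$

When $I=[0,\infty)$ and $r_*>\sigma^2/2$, the bounds in (2.11) differ, and we have no formula for arbitrary $\Theta_n$. In that range the data may help by supplying an upper confidence bound for $\sigma^2$. The next theorem shows that no other improvement is possible.

**Theorem 2.3** *Suppose that Condition B holds and that balls with centers $c(X)$ and radii $d(X)$ are honest at levels $\alpha_n\to1$. There is a statistic $\hat S(X,W)$ with $P_{\xi,\sigma}(\sigma^2\le\hat S)\ge\alpha_n-\gamma_n$ for all $\xi$ and $\sigma$, such that the radius $\hat d$ of $B(c,[0,\hat S])$ has the following property. For every $\sigma$ and all $0<d_0<d_1$, uniformly in $\xi$,*
$$P_{\xi,\sigma}(\hat d\le d_1)\ge P_{\xi,\sigma}(d\le d_0)-o(1). \tag{2.14}$$

## 3. Smallest Confidence Sets in Two Signal Models

This section finds the best attainable constants under two descriptions of the signal. The first, which is Beran's, records where the signal energy lies. The second records only the values of the components. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\nu_n(A)=n^{-1}\sum_{i/(n+1)\in A}\xi_i^2$.

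**C1.** The variance $\sigma^2$ is fixed, and $\nu_n(A)\to\nu(A)$ for every interval $A$, where $\nu$ is a finite measure on $[0,1]$ without atoms.

**C2.** The variance $\sigma^2$ is fixed, and the empirical distribution of $\xi_1,\dots,\xi_n$ converges weakly to a distribution $\Lambda$.

These conditions are used only to evaluate size. Coverage is always required in the sense of (1.2).

*Signals with an energy profile.* We measure a set $C$ in three ways:
$$M_1=\sup_{t\in C}\|t-\xi\|^2,\qquad M_2=\inf_{c\in R^n}\sup_{t\in C}\|t-c\|^2,\qquad M_3=\min_{A}\sup_{t\in C}\|t-\hat\xi(A)\|^2. \tag{3.1}$$
The first is squared geometric loss. The second is the squared radius of the smallest ball containing $C$. The third requires that ball to be centered at a variable-selection estimator, with all $2^n$ subsets allowed.

Let $f$ be the density of the absolutely continuous part of $\nu$. Put $h=\sigma^2+f$ and $\bar s=\operatorname{ess\,inf}h$. Define
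$$\begin{aligned}K_1(s,h)&=\big\{[\sigma^2(1-s/h)]^{1/2}+[s(1-\sigma^2/h)]^{1/2}\big\}^2,\\ K_2(s,h)&=s(1-s/h),\\ K_3(s,h)&=\min(s,h-s),\end{aligned} \tag{3.2}$$
and
$$\Gamma_\ell=\max_{0\le s\le\bar s}\int K_\ell(s,h)\,d\mu,\qquad \ell=1,2,3. \tag{3.3}$$

A single confidence set attains all three constants. Let $m\ge2$ be a power of two such that the blocks $\{i:(j-1)/m\le i/(n+1)<j/m\}$ are nonempty. Let $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ denote (1.1) with the average taken over block $j$. On that block, put $e_j(t)=t/\|t\|_j$, or the vector of ones if $\|t\|_j=0$. Define $T(X,X)=0$ and, for $t\ne X$,
$$T(X,t)=\max_{j\le m}\ \max\left\{\left|\frac{\|X-t\|_j^2}{\|X-t\|^2}-1\right|,\ \frac{|\langle e_j(t),X-t\rangle_j|}{\|X-t\|}\right\}. \tag{3.4}$$
Small values of $T$ mean that the residual has nearly the same size in every block and is nearly orthogonal to $t$ there. The orthogonality is a local form of Stein's (1956) geometric heuristic. Accepting those signals whose residuals resemble noise follows Davies and Kovac (2001).

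The distribution of $T(X,\xi)$ does not depend on $(\xi,\sigma)$. Its $\alpha$th quantile $q_\alpha$ may therefore be found by resampling from any member of the model, however overfitted. Set
$$C_T=\{t\in R^n:T(X,t)\le q_\alpha\}. \tag{3.5}$$

**Theorem 3.1** *Let $0<\alpha<1$. For every $\xi$ and $\sigma$, $P_{\xi,\sigma}(\xi\in C_T)=\alpha$. If Condition C1 holds, $m\to\infty$ and $n^{-1}m\log m\to0$, then*
$$M_\ell(C_T)\le\Gamma_\ell+o_p(1),\qquad \ell=1,2,3. \tag{3.6}$$

**Theorem 3.2** *Let $C_n$ be confidence sets of any shape that are honest at level $\alpha$. Fix $\sigma$, $\nu$, $\ell$ and $\Gamma<\Gamma_\ell$. Some sequence of means satisfying Condition C1 has*
$$\liminf_{n\to\infty}P_{\xi,\sigma}[M_\ell(C_n)>\Gamma]\ge\alpha. \tag{3.7}$$
*If coverage is required for all means but only at the true $\sigma$, then (3.7) holds for $\Gamma<\int K_\ell(\sigma^2,h)\,d\mu$.*

**Remarks.** Suppose that $\operatorname{ess\,inf}f=0$, so that $\bar s=\sigma^2$. Let $r=\int\sigma^2f/h\,d\mu$, the risk of the best linear shrinkage for this profile, and let $p=\mu(f=0)$. Each integral in (3.3) is concave in $s$. Hence $\Gamma_\ell$ equals its known-variance value exactly when the left derivative at $s=\sigma^2$ is nonnegative. The three derivatives are $4r/\sigma^2-2+p$, $\ 2r/\sigma^2-1$ and $2\mu(f\ge\sigma^2)-1$. This gives the following comparison.

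| Constant | Known-variance value | Unchanged for unknown variance if and only if | $\Gamma_\ell$ when $\nu=0$ |
|---|---|---|---|
| $\Gamma_1$ | $4r$ | $r\ge(2-p)\sigma^2/4$ | $\sigma^2$ |
| $\Gamma_2$ | $r$ | $r\ge\sigma^2/2$ | $\sigma^2/4$ |
| $\Gamma_3$ | $\int\min(\sigma^2,f)\,d\mu$ | $\mu(f\ge\sigma^2)\ge1/2$ | $\sigma^2/2$ |

The last row answers the question raised by (1.3). For these profiles, a ball centered at a variable selection can dispense with $\hat\sigma^2$ at no first-order cost exactly when an ideal selection keeps at least half of the variables.

For example, let $f=0$ on one half of $[0,1]$ and $f=3\sigma^2$ on the other. The limiting geometric loss is $2\sigma$ for the classical ball and $2^{1/2}\sigma$ for Beran's ball, both of which use information about $\sigma$. For $C_T$, which uses none, it is at most $(3/2)^{1/2}\sigma$. Knowing $\sigma$ would not improve this guarantee.

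*Signals with a limiting empirical distribution.* Under Condition C2, let $F=\Lambda*N(0,\sigma^2)$. Let $\bar s(F)$ be the supremum of those $s$ for which $F=H*N(0,s)$ for some distribution $H$. The Fisher information of $F$ for location satisfies
$$\mathcal J(F)=\sup_\varphi\Big(\int\varphi'\,dF\Big)^2\Big/\int\varphi^2\,dF, \tag{3.8}$$
the supremum being over nonzero, continuously differentiable $\varphi$ with compact support (Huber 1981, Section 4.4). Comparison with (2.5) identifies $1/\mathcal J(F)$ as the infimum of the limiting GCV scores of the componentwise estimators $y_i-\varphi(y_i)$.

Choose a sequence $\varphi_1,\varphi_2,\dots$ that is dense among these functions in the norm $\sup|\varphi|+\sup|\varphi'|$. Let $\delta^{(l)}(y)$ have components $y_i-\varphi_l(y_i)$. With $\hat F$ the empirical distribution function of the components of $X$, put
$$\hat S=\sup\big\{s\ge0:\ \sup_x|\hat F(x)-(H*N(0,s))(x)|\le n^{-1/4}\text{ for some }H\big\}. \tag{3.9}$$
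This is a one-sided bound of the type studied by Donoho (1988). Let $B^*$ be the smallest of the balls $B(\delta^{(l)},[0,\hat S])$, $l\le N$.

**Theorem 3.3** *The ball $B^*$ is honest at level $1-N\gamma_n-2n^{-1/4}$. If Conditions B and C2 hold, $N\to\infty$ and $N\gamma_n\to0$, then its squared radius is at most*
$$\psi(\mathcal J(F),[0,\bar s(F)])+o_p(1). \tag{3.10}$$
*Conversely, take any balls that are honest at level $\alpha$ and any $\Gamma$ below the constant in (3.10). Along some sequence of means satisfying Condition C2, their squared radii exceed $\Gamma$ with probability at least $\alpha-o(1)$.*

Brown's (1971) identity states that the Bayes risk for prior $H$ and noise variance $s$ is
$$s-s^2\mathcal J(H*N(0,s)). \tag{3.11}$$
If $\Lambda$ has bounded support, it has no Gaussian convolution factor, and so $\bar s(F)=\sigma^2$. Let $r$ be its Bayes risk. The constant in (3.10) is then (2.9) when $r\le\sigma^2/2$. When $r\ge\sigma^2/2$ it is $r$ itself, the risk available to a statistician who knows both $\sigma$ and $\Lambda$.

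## 4. Proofs

Let $\tau^2=\sigma^2+\epsilon^2$, and let $\Omega$ be the event on which
$$|\langle u,Y-\xi\rangle/\tau^2-\hat k|\le\eta/\epsilon,\qquad \big|\,\|Y-\xi\|^2/\tau^2-1\big|\le\eta. \tag{4.1}$$

**Lemma 1** *For every $\xi$, $\sigma$ and $\delta$, $P_{\xi,\sigma}(\Omega)\ge1-\gamma_n$. On $\Omega$,*
$$k^2\|Y-\xi\|^2\le k\langle u,Y-\xi\rangle. \tag{4.2}$$
*Under Condition B, for fixed $\sigma$, the total variation distance between the laws of $X$ and $Y$ tends to zero uniformly in $\xi$.*

*Proof.* The Gaussian vector
$$V=Y-\xi-\tau^2W/\epsilon=X-\xi-\sigma^2W/\epsilon$$
is uncorrelated with $Y$, hence independent of it. Its covariance is $(\sigma\tau/\epsilon)^2I_n$. Given $Y$ and any randomization in $\delta$, the variable $\langle u,V\rangle/\tau^2$ is thus centered normal with variance at most $(n\epsilon^2)^{-1}$. Also, $n\|Y-\xi\|^2/\tau^2$ is $\chi_n^2$. This proves the first claim.

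If $k>0$, then (4.1) gives $\langle u,Y-\xi\rangle\ge(1+\eta)k\tau^2\ge k\|Y-\xi\|^2$, which proves (4.2). Finally, the Kullback–Leibler divergence between the laws of $X$ and $Y$ is at most $n\epsilon^4/(2\sigma^4)$. $\square$

**Lemma 2** *Suppose that, conditionally on a $\sigma$-field that determines $w$, the components of $V$ are independent with means zero and variances $v_i$. For $0<\beta\le1$,*
$$\|w+V\|^2\ge(1-\beta)\|w\|^2+\|V\|^2-R^2/\beta, \tag{4.3}$$
*where $R^2$ has conditional mean at most $n^{-1}\max_iv_i$.*

*Proof.* Take $R=\langle w,V\rangle/\|w\|$, or $R=0$ if $w=0$, and use $2\|w\|R\ge-\beta\|w\|^2-R^2/\beta$. $\square$

**Proof of Theorem 2.1.** Suppose that $\Omega$ occurs, that $\sigma^2\in\hat I$, and that the ball is not $R^n$. Put $v=Y-\xi$. Then $\|v\|^2\in I^*$. Because $s^*$ maximizes a concave function on $I^*$, we have $(1-2k^2s^*)(\|v\|^2-s^*)\le0$. By (4.2),
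$$\|\hat c-\xi\|^2=\|v-ks^*u\|^2\le(1-2k^2s^*)\|v\|^2+k^2s^{*2}\le s^*-k^2s^{*2}. \tag{4.4}$$
This proves (2.7).

Now suppose that $\Omega$ occurs and $\|\delta(Y)-\xi\|^2\le r$. Since $\delta(Y)-\xi=v-\|g\|u$,
$$r\ge\|v\|^2-[\langle u,v\rangle]_+^2 .$$
For large $n$, (4.1) then yields
$$(1+\eta)k\ge[(1-\eta)\tau^2-r]^{1/2}/\tau^2-2\eta/\epsilon. \tag{4.5}$$
The right side is nonrandom and tends to $J^{1/2}(r)>0$. The function $\psi$ is nonincreasing in $J$, and is continuous in $J>0$ and the endpoints of its interval. Hence $\hat d\le d_0$ for all large $n$. The last part of Lemma 1 lets us replace $\delta(Y)$ by $\delta(X)$ in the resulting probability bound, which gives (2.8).

**Proof of Theorem 2.2.** Let $V\sim N(0,s(1-s/\sigma^2)I_n)$ be independent of the data and of any randomization. Define
$$\xi'=X-(s/\sigma^2)(X-\xi)-V. \tag{4.6}$$
The vector $X-\xi'$ is $N(0,sI_n)$ and is uncorrelated with $\xi'$. Thus, given $\xi'$, the data follow the model with mean $\xi'$ and variance $s$. The ball therefore contains $\xi'$ with probability at least $\alpha$.

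On the other hand, $c-\xi'=(s/\sigma^2)(\delta_s(X)-\xi)+V$. Apply Lemma 2 with $\beta=n^{-1/2}$. On the event $L(\delta_s)\ge r$,
$$\|c-\xi'\|^2\ge s^2r/\sigma^4+s-s^2/\sigma^2-o_p(1)=s-J(r)s^2-o_p(1),$$
with a remainder that is uniform in $\xi$ and the ball. If also $d\le d_0$, the ball misses $\xi'$, except on an event of vanishing probability. This proves (2.10).

Suppose that the lower bound in (2.11) fails. Then some radius $d_0$ attainable in the definition of $d_*$ satisfies $d_0^2<s-J(r_*)s^2$ for some $s\in I\cap(0,\sigma^2]$. If $r_*=0$, this contradicts (2.10) with $r=0$. Otherwise the inequality persists for some $r<r_*$. Then (2.10) gives $\sup_{\xi\in\Theta_n}P_{\xi,\sigma}[L(\delta_s)\ge r]\to0$, contrary to the definition of $r_*$.

If $r_*<\sigma^2$, the upper bound follows from Theorem 2.1 on letting $r\downarrow r_*$. If $r_*=\sigma^2$, it follows from $\hat d^{\,2}\le\sup I^*$. Finally, the unrestricted maximizer of $s-J(r_*)s^2$ is $1/[2J(r_*)]$, which is at most $\sigma^2$ when $r_*\le\sigma^2/2$.

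**Proof of Theorem 2.3.** Carry out (2.2) with $\delta=c$. Put
$$a=\|g\|,\qquad D=d(Y),\qquad b=1-\eta-2a(\hat k+\eta/\epsilon).$$
Let $\hat S=[D^2-a^2]_+/b$ if $b>0$, and $\hat S=\infty$ otherwise. The given ball, computed from $Y$, contains $\xi$ with probability at least $\alpha_n$. When it does and $\Omega$ occurs,
$$D^2\ge\|Y-\xi-au\|^2\ge a^2+b\tau^2,$$
so that $\hat S\ge\sigma^2$. This proves the first claim.

Given $X$, the vector $Y$ is $N(X,\epsilon^2I_n)$. By honesty, the ball computed from $Y$ also contains $X$ with probability at least $\alpha_n$. Consider the event that it contains both $\xi$ and $X$, that $\Omega$ occurs, and that $\|W\|\le2$. Its probability tends to one uniformly. On this event, suppose that $D\le d_0$. Then $a\le d_0+2\epsilon$, and $k\le1/\|Y-\xi\|$ by (4.2). Hence
$$1-2ak\le b+\omega,\qquad \omega=\eta+2a(\eta k+2\eta/\epsilon),$$
where $\omega\to0$ uniformly. For finite $s\in[0,\hat S]$, we have $a^2+bs\le\max(a^2,D^2)$. Since $(a-ks)^2\ge0$,
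$$s-k^2s^2\le a^2+(1-2ak)s\le(d_0+2\epsilon)^2+\omega s. \tag{4.7}$$

Only values with $2k^2s\le1$ matter in the supremum of the left side, and these satisfy $s\le2(s-k^2s^2)$. Therefore
$$\psi(k^2,[0,\hat S])\le(d_0+2\epsilon)^2/(1-2\omega).$$
Passing to $I^*$ multiplies the upper endpoint, and hence $\psi$, by at most $(1+\eta)(1+\epsilon^2/\sigma^2)$. So $\hat d\le d_1$ for large $n$. The last part of Lemma 1 now gives (2.14).

**Proof of Theorem 3.1.** The scale $\sigma$ cancels from $T(X,\xi)$. An orthogonal transformation within each block carries $e_j(\xi)$ to the vector of ones without changing the error law. Thus $T(X,\xi)$ is a pivot. Each term in (3.4) has a continuous distribution, so the coverage is exactly $\alpha$.

Normal and chi-squared tail bounds, summed over the blocks, give $T(X,\xi)\to0$ in probability. Choose constants $q\to0$ with $q\ge q_\alpha$ and $P[T(X,\xi)\le q]\to1$. Take $n$ so large that $q\le1/4$. Let $\pi_j$ be the fraction of indices in block $j$, and put
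$$\hat h_j=\|X\|_j^2,\qquad \hat s=\min_j\hat h_j\le\|X\|^2=O_p(1).$$

Suppose that $T(X,t)\le q$. Write $v=X-t$ and $s=(1-2q)\|v\|^2$. Expanding $\|t+v\|_j^2$ and using (3.4) gives $\hat h_j\ge(1-2q)(\|t\|_j^2+\|v\|^2)$. It follows that
$$s\le\hat s,\qquad \big|\,\|v\|_j^2-s\big|\le6qs,\qquad |\langle X,v\rangle_j-s|\le8q(s\hat h_j)^{1/2}. \tag{4.8}$$
We use (4.8) to show that, for $\ell=1,2,3$,
$$M_\ell(C_T)\le\max_{0\le s\le\hat s}\sum_j\pi_jK_\ell(s,\hat h_j)+o_p(1). \tag{4.9}$$
In (4.9), the $\sigma^2$ appearing in $K_1$ is to be read as $s'=(1-2q)\|X-\xi\|^2$. This tends to $\sigma^2$ in probability, and is at most $\hat s$ when $T(X,\xi)\le q$.

*Case $\ell=1$.* Within block $j$, the coordinate of $v$ along $X$ and the length of its orthogonal part are
$$s\hat h_j^{-1/2}+O(qs^{1/2}),\qquad (s-s^2/\hat h_j)^{1/2}+O((qs)^{1/2}).$$
The same holds for $X-\xi$ with $s'$ in place of $s$. The distance between the two vectors is greatest when their orthogonal parts point in opposite directions. Hence
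$$\|t-\xi\|_j^2\le s+s'-2ss'/\hat h_j+2[ss'(1-s/\hat h_j)(1-s'/\hat h_j)]^{1/2}+O(q^{1/2}\hat s). \tag{4.10}$$
The main term is $K_1(s,\hat h_j)$. Averaging over blocks gives (4.9).

*Case $\ell=2$.* Let $c$ equal $(1-a_j)X$ on block $j$, where $a_j^2\hat h_j\le2\hat s$. By (4.8),
$$\|t-c\|^2=Q(s)+O(q\hat s),\qquad Q(s)=\sum_j\pi_j[(1-2a_j)s+a_j^2\hat h_j]. \tag{4.11}$$
Let $s_0$ attain the maximum in (4.9), and take $a_j=s_0/\hat h_j$. Then $Q$ is the tangent line at $s_0$ to the function being maximized. Hence $Q(s)\le Q(s_0)$ on $[0,\hat s]$, and (4.9) follows.

*Case $\ell=3$.* Delete blocks in increasing order of $\hat h_j$, for as long as $\hat h_j<2\hat s$ and the deleted fraction of indices stays at most $1/2$. Put $a_j=1$ on deleted blocks and $a_j=0$ on the others, so that $c$ is a variable-selection estimator. Let $s_0$ be the smaller of $\hat s$ and half the least retained $\hat h_j$. Deleted blocks have $\hat h_j\le2s_0$ and retained blocks have $\hat h_j\ge2s_0$. Therefore $Q(s_0)=\sum_j\pi_jK_3(s_0,\hat h_j)$.

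The slope of $Q$ is nonnegative. If $s_0<\hat s$, deletion stopped because of the bound $1/2$, and the slope is at most $2\max_j\pi_j$. In either case $Q(s)\le Q(s_0)+o_p(1)$ uniformly on $[0,\hat s]$. This proves (4.9).

It remains to pass to the limit. Each $K_\ell$ is concave in $h$. For $K_1$ this is seen from (4.10), because a geometric mean of nonnegative concave functions is concave. Fix $l$, and let $h^{(l)}$ equal $\sigma^2+\nu(A)/\mu(A)$ on each dyadic interval $A$ of length $2^{-l}$. Under Condition C1, the average of $X_i^2$ over $A$ converges in probability to this value. Once $m\ge2^l$, that average is at least $\hat s$. Jensen's inequality within each $A$, followed by continuity, bounds the right side of (4.9) by
$$\max_{0\le s\le\min h^{(l)}}\int K_\ell(s,h^{(l)})\,d\mu+o_p(1). \tag{4.12}$$

As $l\to\infty$, $h^{(l)}\to h$ almost everywhere by Lebesgue's differentiation theorem. The maximizers in (4.12) are bounded. Each of their limit points is at most $h$ almost everywhere, hence at most $\bar s$. Since $0\le K_\ell\le2(s+\sigma^2)$, dominated convergence shows that the maxima have limit superior at most $\Gamma_\ell$. This proves (3.6).

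**Proof of Theorem 3.2.** Let $h_i=\sigma^2+n\nu(((i-1)/n,i/n])$. Then $h_i\ge\bar s$, and the step function with these values converges to $h$ almost everywhere. Let $X_i\sim N(0,h_i)$ and $Z_i\sim N(0,1)$ all be independent. For $0<s\le\bar s$, define
$$\xi_i^{\pm}(s)=(1-s/h_i)X_i\pm[s(1-s/h_i)]^{1/2}Z_i. \tag{4.13}$$
For either sign, $X-\xi^\pm(s)$ is $N(0,sI_n)$ and is uncorrelated with $\xi^\pm(s)$. Thus, given $\xi^\pm(s)$, the vector $X$ follows the model with that mean and variance $s$.

Choose $s>0$ with $\int K_\ell(s,h)\,d\mu>\Gamma$. Take $\xi=\xi^+(\sigma^2)$ as the true mean, and put $t=\xi^-(s)$. Honesty gives $P(t\in C_n)\ge\alpha$.

The components of $t-\xi$ are independent centered normals with bounded variances $K_1(s,h_i)$. Therefore $\|t-\xi\|^2\to\int K_1(s,h)\,d\mu$ in probability.

For $\ell=2,3$, let $c$ be a center that attains $M_\ell(C_n)$ to within $1/n$. It can be chosen from a countable set, as a function of $X$ and the randomization. Put $w_i=(1-s/h_i)X_i-c_i$. Lemma 2 gives
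$$\|t-c\|^2\ge(1-n^{-1/2})\|w\|^2+\int K_2(s,h)\,d\mu-o_p(1). \tag{4.14}$$
If $c_i\in\{0,X_i\}$, then $|w_i|\ge K_3(s,h_i)|X_i|/h_i$. In that case $\|w\|^2\ge\int K_3^2/h\,d\mu-o_p(1)$. Moreover, $K_2+K_3^2/h=K_3$.

In all three cases, $P[M_\ell(C_n)>\Gamma]\ge\alpha-o(1)$, where the probability is averaged over $\xi$. The $\xi_i$ are independent $N(0,h_i-\sigma^2)$. Since $\nu$ has no atoms, Chebyshev's inequality and monotonicity give $\sup_x|\nu_n([0,x])-\nu([0,x])|\to0$ in probability. Choose constants $\zeta_n\to0$ that bound this supremum with probability tending to one. Among the means obeying that bound, one has $P_{\xi,\sigma}[M_\ell(C_n)>\Gamma]\ge\alpha-o(1)$. These means satisfy Condition C1, which proves (3.7). The choice $s=\sigma^2$ uses coverage only at the true variance, and proves the last assertion.

**Proof of Theorem 3.3.** The function $\bar F=E\hat F$ is continuous and has the form $H*N(0,\sigma^2)$. Apply Chebyshev's inequality at the points where $\bar F$ is a multiple of $n^{-1/4}/2$, and use monotonicity between them. This gives
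$$P\big(\sup_x|\hat F-\bar F|>n^{-1/4}\big)\le2n^{-1/4}.$$
Outside this event, $\hat S\ge\sigma^2$. The coverage claim follows from (4.4) and a union bound over the $N$ events $\Omega$.

Let $s>\bar s(F)$. The uniform distance from $F$ to the family $\{H*N(0,s)\}$ is positive. Otherwise an approximating sequence of distributions $H$ would be tight, and a limit point would represent $F$. The family decreases with $s$, and $\hat F\to F$ uniformly in probability under Condition C2. Hence $\hat S\le\bar s(F)+o_p(1)$.

For the estimator $\delta^{(l)}$, Gaussian integration by parts and the law of large numbers give
$$\langle g,Y-\xi\rangle\to\sigma^2\int\varphi_l'\,dF,\qquad \|g\|^2\to\int\varphi_l^2\,dF$$
in probability. By (4.1) and (3.8), the largest of the $N$ values of $k^2$ is at least $\mathcal J(F)-o_p(1)$. Monotonicity and continuity of $\psi$ yield (3.10).

For the converse, choose $0<s<\bar s(F)$ with $s-\mathcal J(F)s^2>\Gamma$, and write $F=H*N(0,s)$. Construct independent, identically distributed triples $(X_i,\xi_i,t_i)$ as follows. Draw $X_i$ from $F$. Draw $\xi_i$ from the posterior for prior $\Lambda$ and variance $\sigma^2$, and draw $t_i$ from the posterior for prior $H$ and variance $s$. An honest ball contains $t$ with probability at least $\alpha$.

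Let $c$ be its center. Apply Lemma 2 with $\beta=1$, $V=t-E(t\mid X)$ and $w=E(t\mid X)-c$. The conditional variances $v_i$ are independent, identically distributed and integrable, so $n^{-1}\max_iv_i\to0$ in probability. By (3.11) and the law of large numbers,
$$\|t-c\|^2\ge\|V\|^2-o_p(1)=s-\mathcal J(F)s^2-o_p(1).$$
The squared radius thus exceeds $\Gamma$ with probability at least $\alpha-o(1)$. The $\xi_i$ are a sample from $\Lambda$, so a deterministic sequence satisfying Condition C2 can be extracted as in the preceding proof.
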